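\documentclass[12pt]{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{es}[theorem]{Example}
\newtheorem{problem}{Problem}
\DeclareMathOperator{\med}{med}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title[Number of observations in a pursuit game]{The number of
observations needed by many pursuers with coordinate-wise integral
constraints on a convex set in the plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Several pursuers and one evader perform simple motions in a compact
convex subset of the plane with nonempty interior, and each coordinate
of each control has its own integral constraint. A theorem of Alias,
Ibragimov, Ferrara, Salimi and Monsi says that continuously informed
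pursuers win if their total resource exceeds that of the evader in one
coordinate. We determine how far their information can be reduced.
Suppose that they use deterministic strategies and see the evader at
$K$ adaptively chosen times. For all resources that satisfy the above
condition and lie outside finitely many hypersurfaces, the least
distance to the evader that they can guarantee is either exponentially
small in $K$, or of exact order $K^{-k/2}$ for an integer $k\ge1$. An
explicit formula decides between the cases and gives $k$. In
particular, to come within distance $\ell$, a single pursuer needs of
order $\ell^{-2}$ observations if it is stronger than the evader in
one coordinate and weaker in the other, and of order $\log(1/\ell)$ if
it is stronger in both.
\end{abstract}
\maketitle

\section{Introduction}

The outcome of a pursuit-evasion game depends on the resources of the
players and on what they can observe. The classical theory, as
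presented by Isaacs \cite{isa}, mostly assumes continuous observation.
Games in which the opponent is seen only at certain times go back to
Melikyan \cite{mel} and to Chernous'ko and Melikyan \cite{cm}, and
Sokolov \cite{sok} treated delayed information under integral
constraints.

Ibragimov and Satimov \cite{is} considered simple motions of many
pursuers and many evaders on a convex set, with one integral
constraint for each player. They proved that the pursuers win when
their total resource is the greater one. The pursuers attack one at a
time, and in this way their resources add up.

Alias, Ibragimov, Ferrara, Salimi and Monsi \cite{aifsm} (see also
\cite{fis}) studied the game
$$\dot x_i=u_i,\quad \dot y=v,\quad
\int_0^\infty u_{ij}^2\,dt\le\rho_{ij}^2,\quad
\int_0^\infty v_j^2\,dt\le\sigma_j^2,\quad j=1,2,$$
of $m$ pursuers and one evader on a closed convex set in the plane,
which their proof takes to be bounded. According to their theorem,
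pursuit can be completed if
\begin{equation}\label{old}
\rho_{1j}^2+\dots+\rho_{mj}^2>\sigma_j^2\quad\text{for some }j\in\{1,2\},
\end{equation}
however weak the pursuers are in the other coordinate. The active
pursuer copies the current velocity of the evader in coordinate $j$
and slowly sweeps the other coordinate. A sufficient condition for
evasion in the plane under such constraints was given by Ibragimov and
Salleh \cite{isal}.

Under geometric constraints, a faster pursuer needs very little
information. Aleem, Nowzari and Pappas \cite{anp} showed that it comes
within distance $\ell$ of the evader after $O(\log(1/\ell))$
observations, and Maity \cite{mai} studied the best use of a given
number of observations. We know of no corresponding bounds for the
game of \cite{aifsm}.

Here we prove that \eqref{old} does not allow such economy. If, for
instance,
$$\sigma_1^2<\sum_i\rho_{i1}^2<2\sigma_1^2,\qquad
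\sum_i\rho_{i2}^2<\sigma_2^2,$$
then order $\ell^{-2}$ observations are necessary and sufficient, for
any fixed number of pursuers. More generally, for all resources that
satisfy \eqref{old} and lie outside finitely many hypersurfaces, we
find the order of the number of observations. It is one of
$$\ell^{-2},\quad \ell^{-1},\quad \ell^{-2/3},\quad \ell^{-1/2},\quad
\dots,\quad \log(1/\ell),$$
and all these orders occur. Throughout, the set is compact and has
interior points, the strategies of the pursuers are deterministic, and
constants may depend on the data of the game.

\section{Statement of the problem}

Let $N\subset\R^2$ be a compact convex set with nonempty interior. We
use the norm $|z|=\max\{|z_1|,|z_2|\}$ on $\R^2$, and $\|\cdot\|$ is
the norm of $L^2(0,\infty)$. The players move according to
\begin{equation}\label{dyn}
\dot x_i=u_i,\quad x_i(0)=x_{i0},\quad i=1,\dots,m,\qquad
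\dot y=v,\quad y(0)=y_0,
\end{equation}
where $x_{i0},y_0\in N$ and $x_{i0}\ne y_0$ for all $i$. Positive
numbers $\rho_{ij}$ and $\sigma_j$ are given.

\begin{definition}
A trajectory of the pursuer $x_i$, respectively of the evader, is
admissible if it stays in $N$ and its control is measurable and
satisfies
\begin{equation}\label{con}
\|u_{ij}\|\le\rho_{ij},\quad\text{respectively}\quad
\|v_j\|\le\sigma_j,\qquad j=1,2.
\end{equation}
\end{definition}

\begin{definition}
Let $K\ge1$ be an integer. A scenario consists of times
$0=t_0<t_1<\dots<t_{K'}<t_{K'+1}=\infty$, where $K'\le K$, and of
admissible trajectories of all pursuers. The finite $t_n$ are the
observation times, and the closed intervals between consecutive $t_n$
are the steps. Two scenarios agree up to $t_{n+1}$ if they have the
same $t_1,\dots,t_{n+1}$ and the same trajectories up to time
$t_{n+1}$.
\end{definition}

\begin{definition}\label{strat}
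A strategy with $K$ observations assigns a scenario $\omega(y)$ to
each admissible trajectory $y$ of the evader, subject to the following
rule. If $\tilde y$ coincides with $y$ at the observation times
$t_0,\dots,t_n$ of $\omega(y)$, then $\omega(\tilde y)$ and
$\omega(y)$ agree up to $t_{n+1}$.
\end{definition}

Thus the pursuers share their observations, and after each one they
choose the time of the next one and their motion until then. The
distance that they can guarantee is
$$\delta_K=\inf_{\omega(\cdot)}\ \sup_{y(\cdot)}\ \inf_{t\ge0}\
\min_i|x_i(t)-y(t)|.$$

\begin{problem}
Find the order of $\delta_K$ as $K\to\infty$ in the game
\eqref{dyn}--\eqref{con} under condition \eqref{old}.
\end{problem}

\section{Main result}

For an integer $q\ge1$ and numbers $\alpha_i\ge0$, $i\in I$, put
$$T_q(\alpha_i:i\in I)=\min_{G\subset I,\ |G|<q}\
\frac1{q-|G|}\sum_{i\in I\setminus G}\alpha_i .$$
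This is the amount of the evader's energy that pursuers with resources
$\alpha_i$ can match if $q$ of them must follow the evader at every
moment. Note that $T_1$ is the sum of the $\alpha_i$, that $T_q$ is
nonincreasing in $q$, and that $T_q=0$ for $q>|I|$. Moreover, $T_q$ is
positively homogeneous, it is unchanged when zero entries are deleted,
and lowering an entry by $e$ lowers $T_q$ by at most $e$. Define
\begin{equation}\label{mu}
\mu_q=\min_{(I_1,I_2)}\ \max_{j=1,2}\ \frac1{\sigma_j^2}
\Big(\sum_{i\in I_j}\rho_{ij}^2+T_q(\rho_{ij}^2:i\notin I_j)\Big),
\end{equation}
where $(I_1,I_2)$ runs over the partitions of $\{1,\dots,m\}$ into two
possibly empty sets. Then $\mu_1\ge\mu_2\ge\cdots$, and all $\mu_q$
with $q>m$ have the same value $\mu_\infty$. Condition \eqref{old}
says precisely that $\mu_1>1$.

\begin{theorem}\label{main}
Let $k\ge1$ be an integer. The following statements hold for all
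$K\ge1$, with positive constants $c,C$ independent of $K$.
\begin{itemize}
\item[(a)] If $\mu_{2^{k-1}}>1$, then $\delta_K\le CK^{-k/2}$.
\item[(b)] If $\mu_{2^k}<1$, then $\delta_K\ge cK^{-k/2}$.
\item[(c)] If $\mu_\infty>1$, then $\delta_K\le Ce^{-cK}$.
\item[(d)] For all resources, $\delta_K\ge e^{-CK}$.
\end{itemize}
\end{theorem}

Suppose that \eqref{old} holds and that none of
$\mu_2,\mu_4,\mu_8,\dots$ equals $1$. The latter can fail only on
finitely many hyperplanes in the space of squared resources. Then
either $\mu_\infty>1$ and $\log(1/\delta_K)\asymp K$ as $K\to\infty$,
or
$$\delta_K\asymp K^{-k/2},\qquad k=\min\{l:\mu_{2^l}<1\}.$$
The answer is simplest when the pursuers are weaker in one coordinate.

\begin{corollary}\label{cor}
Let $\sum_i\rho_{i2}^2<\sigma_2^2$ and
$Q=\sum_i\min\{1,\rho_{i1}^2/\sigma_1^2\}$. If $2^{k-1}<Q<2^k$ for an
integer $k\ge1$, then $\delta_K\asymp K^{-k/2}$. If
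$\sigma_1^2<\sum_i\rho_{i1}^2<2\sigma_1^2$, then
$\delta_K\asymp K^{-1/2}$.
\end{corollary}

\begin{proof}
In \eqref{mu} the term with $j=2$ is always less than $1$. The term
with $j=1$ is least for $I_1=\emptyset$, when it equals
$T_q(\rho_{11}^2,\dots,\rho_{m1}^2)/\sigma_1^2$. Since
$Q=\min_G\big(|G|+\sum_{i\notin G}\rho_{i1}^2/\sigma_1^2\big)$, it
follows that $\mu_q>1$ if $Q>q$, and $\mu_q<1$ if $Q<q$. Under the
last hypothesis of the corollary, $\mu_1>1$ and $Q<2$.
\end{proof}

We prove the theorem in three parts: strategies of the pursuers,
auxiliary motions of the evader, and the lower bounds.

\subsection{Strategies of the pursuers}

Let $\sigma=\max\{\sigma_1,\sigma_2\}$ and $H=\max_{z\in N}|z|$. By
the Cauchy--Schwarz inequality, the evader moves by at most
$\sigma\sqrt\tau$ in time $\tau$, and the \emph{observed energy}
$$\frac{(y_j(t_{n+1})-y_j(t_n))^2}{t_{n+1}-t_n}$$
of a step is at most the integral of $v_j^2$ over that step.

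A pursuer \emph{copies} coordinate $j$ if during each step it moves
its $j$-th coordinate at constant speed to the last observed value of
$y_j$. At the end of a step of length $\tau$, its error in that
coordinate is at most $\sigma\sqrt\tau$. Suppose that it starts in
$[-H,H]$, the first step has length $\tau_0$, and each later step is
at least $\theta$ times as long as the preceding one. Then the first
step costs it at most $4H^2/\tau_0$, and each later step costs at most
$\theta^{-1}$ times the observed energy of the preceding step.

The next lemma replaces the sweep of \cite{aifsm} by $k$ nested
sweeps.

\begin{lemma}\label{sweep}
Let $q=2^{k-1}$, $\beta>0$, $j\in\{1,2\}$ and
$0\le\alpha_i\le\rho_{ij}^2$. Suppose that at some observation time
the remaining resource of the evader in coordinate $j$ is less than
$T_q(\alpha_1,\dots,\alpha_m)$, while each pursuer $x_i$ has at least
$\alpha_i+\beta$ left in coordinate $j$ and at least $\beta$ in the
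other. Then for every integer $P\ge C$ the pursuers can come within
$CP^{-k/2}$ of the evader using at most $CP$ further observations.
Here $C$ depends only on $N$, $k$, $\beta$ and the initial resources.
\end{lemma}

\begin{proof}
Let $j=1$, $A=T_q(\alpha_1,\dots,\alpha_m)$ and
$\bar A=\sum_i\rho_{i1}^2$, so that $0<A\le\bar A$. Fix an integer $p$
and $\theta\in(0,1)$ such that
$(\alpha+\bar A/p)/\theta\le\alpha+\beta/3$ for all
$\alpha\in[0,\bar A]$.

\emph{Teams.} We have $\sum_i\min\{\alpha_i,A\}\ge qA$. This is clear
if the set $G=\{i:\alpha_i\ge A\}$ has at least $q$ elements, and
otherwise it follows from the definition of $T_q$. Hence the integers
$p_i=\lceil p\min\{\alpha_i/A,1\}\rceil\le p$ have sum at least $pq$.
We use McNaughton's wrap-around rule \cite{mcn}. Write each index $i$
consecutively $p_i$ times, keep the first $pq$ entries of the list,
and group them by their position modulo $p$. This gives $p$ teams of
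$q$ distinct pursuers, and $x_i$ belongs to at most $p_i$ teams.

The teams play one round each, in turn, while the other pursuers rest.
All members of the team copy the first coordinate. The round is
abandoned as soon as its total observed energy in that coordinate
exceeds $A/p$. The evader has less than $A$ left, so some round is not
abandoned, and after that round everybody stops. For the moment we let
the pursuers leave $N$.

\emph{A round.} Let $\Lambda\ge1$ be a constant to be chosen, and put
$$\tau_l=\Lambda(\Lambda/P)^l,\qquad d_l=\Gamma\sqrt{\tau_l},\qquad
\Gamma=\sigma\big(2+(1-\theta)^{-1/2}\big).$$
Let $P>\Lambda$ be so large that $d_1+\dots+d_{k-1}\le1$,
$2H/P\le\sigma\sqrt{\tau_1}$, and $d_{l-1}/P\le\sigma\sqrt{\tau_l}$
for $2\le l\le k$. The second coordinates of the $q$ members will be
the numbers
$$h\pm a_1\pm\dots\pm a_{k-1},$$
one for each choice of signs. The first step has length
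$\tau_0=\Lambda$, and in it these coordinates move at constant speed
to the positions given by $h=-H$ and $a_l=d_l$.

Stages $l=1,\dots,k$ follow. Stage $l$ begins with steps of lengths
$\max\{\theta^\nu\tau_{l-1},\tau_l\}$, $\nu=1,2,\dots$, until a step
of length $\tau_l$ has been made. These $O(\log P)$ steps take time at
most $\tau_{l-1}/(1-\theta)$, and during them the second coordinates
rest. Then comes a sweep of at most $P$ steps of length $\tau_l$. For
$l=1$, $h$ increases at the constant speed that would take it from
$-H$ to $H$ in $P$ steps. For $l\ge2$, $a_{l-1}$ decreases in the same
way from $d_{l-1}$ to $0$. We claim that the sweep can be stopped at
an observation time at which
\begin{equation}\label{hit}
|y_2-\zeta_l|\le2\sigma\sqrt{\tau_l}
\end{equation}
for a number $\zeta_l$ of the form $h\pm a_1\pm\dots\pm a_{l-1}$.

Put $\varphi=y_2-h$ if $l=1$, and
$\varphi=a_{l-1}-|y_2-\zeta_{l-1}|$ if $l\ge2$. At the start of the
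sweep $\varphi\ge0$. For $l\ge2$ this follows from \eqref{hit} for
$l-1$ and the choice of $\Gamma$. After $P$ steps we would have
$\varphi\le0$, and one step changes $\varphi$ by at most
$2\sigma\sqrt{\tau_l}$. So $|\varphi|\le2\sigma\sqrt{\tau_l}$ at some
observation time of the sweep, and we stop at the first such time.
This proves the claim. At the end of stage $k$, one member of the team
is within $2\sigma\sqrt{\tau_k}=O(P^{-k/2})$ of the evader.

\emph{Resources and the state constraint.} In all rounds together,
$x_i$ spends in the first coordinate at most
$$\frac{4pH^2}\Lambda+\frac{p_iA}{p\theta}\le
\frac{4pH^2}\Lambda+\alpha_i+\frac\beta3,$$
and in the second coordinate at most
$$p\Big(\frac{(2H+2)^2}\Lambda+\frac{4H^2}{\Lambda^2}
+\frac{(k-1)\Gamma^2}\Lambda\Big).$$
Fix $\gamma\in(0,1]$ with $\gamma\le\beta/3$ and
$\gamma(\bar A+\beta)\le\beta$. Choose $\Lambda$ so that these two
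bounds are at most $\alpha_i+2\beta/3$ and $\gamma^2$, respectively.
Now replace the position of each pursuer by the nearest point of $N$
in the Euclidean norm $(\gamma z_1^2+z_2^2)^{1/2}$. This projection
fixes $N$ and is $1$-Lipschitz in that norm. The new controls
therefore satisfy
$$\int(\gamma u_{i1}^2+u_{i2}^2)\,dt\le
\gamma(\alpha_i+2\beta/3)+\gamma^2\le\gamma(\alpha_i+\beta)\le\beta,$$
so they are admissible in both coordinates. Distances to the evader
grow by a factor of at most $\sqrt{2/\gamma}$.
\end{proof}

\begin{proof}[Proof of parts (a) and (c) of Theorem \ref{main}]
Let $q=2^{k-1}$ in case (a) and $q=m+1$ in case (c). Choose
$\theta\in(0,1)$ with $\theta^2\mu_q>1$, and put
$\beta=\frac12(1-\theta)\min_{i,j}\rho_{ij}^2$ and $\tau=4H^2/\beta$.

As in \cite{is,aifsm}, the pursuers first take turns. In its turn,
$x_i$ copies both coordinates with steps of lengths
$\tau,\theta\tau,\dots,\theta^{P-1}\tau$. It stays in $N$ by
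convexity. If it completes all $P$ steps, it is within
$\sigma(\theta^{P-1}\tau)^{1/2}$ of the evader, and everybody stops.
The turn is broken off earlier as soon as its total observed energy in
some coordinate $j$ exceeds $\theta^2\rho_{ij}^2$. In that case we put
$i$ into $I_j$, for one such $j$.

Let $e_{ij}$ be the total observed energy of the turn of $x_i$ in
coordinate $j$. The pursuer spends at most
$\beta+\theta^{-1}\min\{e_{ij},\theta^2\rho_{ij}^2\}$ in this
coordinate. Hence it keeps at least $\alpha_{ij}+\beta$, where
$\alpha_{ij}=\max\{0,\theta^2\rho_{ij}^2-e_{ij}\}$.

If all turns are broken off, then $(I_1,I_2)$ is a partition, and for
some $j$
$$\sigma_j^2<\sum_{i\in I_j}\theta^2\rho_{ij}^2
+T_q(\theta^2\rho_{ij}^2:i\notin I_j)
\le\sum_{i=1}^me_{ij}+T_q(\alpha_{1j},\dots,\alpha_{mj}).$$
In case (c) this is impossible, because $T_q=0$ and
$\sum_ie_{ij}\le\sigma_j^2$. In case (a) it shows that Lemma
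\ref{sweep} applies. In both cases $O(P)$ observations are used, so
for large $K$ we can take $P$ proportional to $K$. The remaining
values of $K$ are covered by enlarging $C$.
\end{proof}

\subsection{Auxiliary motions of the evader}

A \emph{path} is a locally absolutely continuous function on
$[0,\infty)$. Statements about derivatives are meant almost
everywhere. Two paths have equal derivatives on the set where they are
equal. In particular, the derivative of a maximum, a minimum or any
order statistic of finitely many paths is the derivative of a path
attaining it. We write $\med$ for the median of three numbers.

Consider a function of time that is defined for every scenario. We
call it \emph{adapted} if any two scenarios that agree up to $t_{n+1}$
give the same function up to time $t_{n+1}$. So it may look ahead to
the end of the current step. An example is
$$U(t)=\max_i|u_i(t)|,\qquad \|U\|^2\le\sum_{i,j}\rho_{ij}^2.$$

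To prove $\delta_K\ge\ell$, it suffices to find an adapted admissible
trajectory $Y(\omega)$ of the evader that stays at distance at least
$\ell$ from all pursuers in every scenario $\omega$. Indeed, given a
strategy, put $y^0\equiv y_0$ and $y^{n+1}=Y(\omega(y^n))$. By
induction, $\omega(y^n)$ and $\omega(y^{n+1})$ agree on their first
$n+1$ steps, or entirely if there are fewer steps. Hence $y=y^{K+1}$
satisfies $y=Y(\omega(y))$.

The first lemma shows how to avoid moving points inside a small square
while moving, in each coordinate, hardly faster than they do. The use
of successively smaller detours for successive pursuers goes back to
Chernous'ko \cite{che}. Responding to the pursuers' controls
coordinate by coordinate is familiar from evasion games such as
\cite{isal}.

\begin{lemma}\label{detour}
For $p\ge1$ and $\eta\in(0,1]$ there is $c=c(p,\eta)\in(0,1]$ with the
following property. Let $R>0$, let $W\in L^2$ be adapted, and let
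$z_1,\dots,z_p$ be adapted planar paths with $|\dot z_i|\le W$ and
$|z_i(0)|\ge R$. Then there is an adapted planar path $w$ with
$$w(0)=0,\qquad |w|\le R,\qquad |w-z_i|\ge cR\quad(1\le i\le p),$$
such that, for $j=1,2$ and almost every time, $\dot w_j$ is within
$\eta W$ of one of the numbers $0,\dot z_{1j},\dots,\dot z_{pj}$.
\end{lemma}

\begin{proof}
First let there be one path $z$. In this part of the proof, subscripts
denote coordinates. Put $r=\eta^2R/12$ and $\xi=w-z$, and call the
integral of $W$ over a time interval its \emph{weight}. By symmetry,
assume $|z_1(0)|\ge R$. We alternate two phases, beginning with the
first.

A \emph{holding phase} with sign $s=\pm1$ starts at a time $t'$ at
which
\begin{equation}\label{hold}
s\xi_1\ge r,\qquad -R\le sw_1\le0,\qquad |w_2|\le\eta R/2 .
\end{equation}
In it we set $sw_1(t)=\max\{sw_1(t'),\,r+\max_{[t',t]}sz_1\}$, while
$w_2$ moves to $0$ with speed $\eta W$ and stays there. The phase ends
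if and when $sw_1=R/2$. At that time $s\xi_1=r$. Also $w_2=0$, because
the phase has had weight at least $R/2$.

In the \emph{turning phase} that follows, $\xi$ moves with speed
$\eta W$. It moves first vertically, away from the horizontal axis,
until $|\xi_2|\ge r$, and then horizontally until $s\xi_1=-r$. This
phase has weight at most $3r/\eta=\eta R/4$, so $w$ moves by at most
$\eta R/2$. If the phase ends, \eqref{hold} holds with the sign $-s$.

The phases do not accumulate in finite time, since each completed
holding phase has weight at least $R/2$. At all times $|w|\le R$ and
$|\xi|\ge r$, and the velocities are as required.

For $p>1$ we use induction. Take $w'$ for $z_1,\dots,z_{p-1}$ with the
parameters $R/2$ and $\eta/2$, and let $r'=c(p-1,\eta/2)R/2$. Take
$w''$ for the single path $z_p-w'$, with $3W$, $r'/2$, $\eta/6$ in
place of $W$, $R$, $\eta$. Then $w=w'+w''$ stays at distance at least
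$r'/2$ from $z_1,\dots,z_{p-1}$ and at least $c(1,\eta/6)r'/2$ from
$z_p$. Finally, $\dot w_j$ is within $\eta W/2$ of $\dot w'_j$ or of
$\dot z_{pj}$.
\end{proof}

\begin{lemma}\label{repair}
Let $f$ be an adapted planar path with $\dot f\in L^2$, let
$D=\min_i|f-x_i|$, and suppose $D(0)\ge\ell>0$. There is an adapted
path $y$ with
$$|y-f|\le\ell/4,\qquad \min_i|y-x_i|\ge c\ell,\qquad
|\dot y|\le4(U+|\dot f|),$$
and $y=f$ wherever $D\ge\ell$. Here $c>0$ depends only on $m$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{detour} to $z_i=x_i-f$ with $W=U+|\dot f|$,
$R=\ell/4$ and $\eta=1$. Put $y=f+\chi w$, where
$\chi=\med(0,\,2-2D/\ell,\,1)$. Where $D\le\ell/2$ we have $y=f+w$,
and elsewhere $\min_i|y-x_i|\ge\ell/4$. The bound on $\dot y$ follows
from $|\dot w|\le2W$ and $|\dot\chi|\,|w|\le W/2$.
\end{proof}

The main step concerns one coordinate. A point confined to a short
segment cannot avoid a point that sweeps the segment. But if it can
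look ahead to the end of each step, it can arrange for all close
encounters to happen on a set of times that carries little energy.

\begin{lemma}\label{line}
For $k\ge1$ and $E,\eps>0$ there is $c=c(k,E,\eps)\in(0,1]$ with the
following property. Let $R>0$, let $W$ be adapted with $\|W\|^2\le E$,
and let $h_1,\dots,h_{2^k-1}$ be adapted real paths with
$|\dot h_i|\le W$ and $|h_i(0)|\ge R$. Then there is an adapted real
path $w$ with $w(0)=0$ and $|w|\le R$, and in each scenario there is a
measurable set $J$ of times, such that
\begin{itemize}
\item[(i)] $\int_J(W^2+\dot w^2)\,dt\le\eps$;
\item[(ii)] outside $J$, $|w-h_i|\ge cRK^{-k/2}$ for all $i$;
\item[(iii)] at almost every time outside $J$, either $\dot w=0$, or
$\dot w=\dot h_i$ for some $i$ with $|h_i|\le R$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{The case $k=1$.} Write $h=h_1$. Choose an integer
$M\ge4E/\eps$ and a number $c_1\in(0,1/4]$ with
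$16c_1\sqrt{\eps E}+16\eps c_1^2\le\eps/2$. Put
$$\kappa=\frac{16\eps}{R^2},\qquad L=\frac{c_1R}{\sqrt K},\qquad
d=\frac L{2M+2}.$$
Call the state \emph{safe} if $|w-h|\ge d$. The \emph{exposure} of a
safe state is $\max\{w,0\}$ if $w>h$, and $\max\{-w,0\}$ if $w<h$. To
\emph{yield} from a safe state at time $s$ means to set
$$w(t)=\max\Big\{w(s),\ d+\max_{[s,t]}h\Big\}$$
if $w(s)>h(s)$, and to act symmetrically otherwise. Yielding preserves
safety, and while yielding either $\dot w=0$, or $|w-h|=d$ and
$\dot w=\dot h$.

We construct $w$ step by step, so that the state is safe at every
observation time. At time $0$ it is safe, with exposure $0$. Consider
the step $B$ from $t_n$ to $t_{n+1}$. By symmetry, assume
$w(t_n)>h(t_n)$. Let $b$ be the exposure at $t_n$, so that
$h(t_n)+d\le b$. If the step is finite, let $b'$ be the exposure at
$t_{n+1}$. Put
$$e=\int_BW^2dt,\qquad \Delta=\max\Big\{0,\ \sup_B(h+d-b)\Big\},\qquad
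\bar\Delta=\min\{\Delta,L\}.$$
The \emph{cost} of the step is $\int_{J\cap B}(W^2+\dot w^2)\,dt$. We
use the first of the following rules that applies.

\emph{Rule 1: the step is finite, $\Delta>0$ and
$4L^2e\le\kappa b^2\bar\Delta^2$.} Yield until the first time $s\in B$
with $h(s)+d=b$. Then $w(s)=b$, and $\Delta^2\le e(t_{n+1}-s)$ by the
Cauchy--Schwarz inequality. Put $J\cap B=[s,t_{n+1}]$, and on this
interval set
$$w=\med(-d,\ h+\psi,\ b+d).$$
Here $\psi$ is the affine function with $\psi(s)=d$ whose value at
$t_{n+1}$ is $-d$ if $h(t_{n+1})\ge0$, and $d$ otherwise. At time
$t_{n+1}$ we have $-d\le w\le h-d$ in the first case and
$h+d\le w\le d$ in the second. So the state is safe and $b'\le d$.
Since $L\ge4d$, the cost is at most
$$3e+\frac{8d^2}{t_{n+1}-s}\le3e+\frac{8d^2e}{\Delta^2}
\le\frac{4L^2e}{\bar\Delta^2}\le\kappa b^2.$$

\emph{Rule 2: $\Delta\le L$.} Yield throughout $B$, and add nothing to
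$J$. The cost is $0$, and $b'\le b+\bar\Delta$.

\emph{Rule 3: $\Delta>L$.} The $M$ sets $\{t\in B:|h(t)-\lambda|<d\}$,
where $\lambda=b+2d,\,b+4d,\dots,\,b+2Md$, are disjoint and do not
contain $t_n$. Choose $\lambda$ so that the integral of $W^2$ over its
set is at most $e/M$, and add this set to $J$. Let $s$ be the last
time of $B$ outside this set if the step is finite, and let $s=\infty$
otherwise. Up to time $s$, let $w$ be the minimum of $\lambda$ and the
path that yields from $t_n$. The state is then safe outside the chosen
set. From time $s$ on, yield again.

After time $s$ we have $|h-\lambda|<d$, so $w$ can move only within
$[\lambda-2d,\lambda+2d]\subset[b,b+L]$. In particular, $w\le b+L$ on
$B$. If $w<h$ at $t_{n+1}$, then $w<h$ at $s$, so $w(s)=\lambda$ and
$w(t_{n+1})\ge b\ge0$, which gives $b'=0$. Hence
$b'\le b+L=b+\bar\Delta$ in either case. As $|\dot w|\le W$ on $B$,
the cost is at most $2e/M$.

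If Rule 2 or 3 is used in a finite step, then Rule 1 does not apply,
so $b\bar\Delta\le2L\sqrt{e/\kappa}$. Consequently every finite step,
under any of the rules, satisfies
$$\text{cost}+\kappa b'^2-\kappa b^2\le
\frac{2e}M+4L\sqrt{\kappa e}+\kappa L^2.$$
The infinite step costs at most $2e/M$. We sum these inequalities,
using that there are at most $K$ finite steps and that $\sum e\le E$.
It follows that the total cost, and also $\kappa b^2$ at each
observation time, is at most
$$\frac{2E}M+4L\sqrt{\kappa KE}+\kappa KL^2\le\eps.$$
This proves (i) and shows that $b\le R/4$ at each observation time.
Under every rule, $|w|\le\max\{|w(t_n)|,\,b+L\}$ on $B$, so
$|w|\le R/2$ at all times. Outside $J$ the state is safe, and $w$
moves only when $|w-h|=d$. This proves (ii) and (iii).

\emph{The case $k>1$.} We use induction. Put $p=2^{k-1}$. Passing to
order statistics, we may assume $h_1\le\dots\le h_{2p-1}$. Apply the
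case $k=1$ to the median $h_p$, with $R/2$ and $\eps/16$. We obtain a
path $w'$ and a set $J'$ such that $|w'-h_p|\ge d$ outside $J'$, where
now $d=c(1,E,\eps/16)RK^{-1/2}/2$. Put $z_i=h_i-w'$ for
$1\le i\le2p-1$, and
$$z_i^*=\med(z_i,\,-z_p,\,z_{p+i}),\qquad 1\le i\le p-1.$$
If $z_p\ge d$, then $z_i^*=\max\{z_i,-z_p\}$. If $z_p\le-d$, then
$z_i^*=\min\{z_{p+i},-z_p\}$. Therefore, at each time outside $J'$,
\begin{equation}\label{half}
\{z_1,\dots,z_{2p-1}\}\cap(-d,d)=\{z_1^*,\dots,z_{p-1}^*\}\cap(-d,d).
\end{equation}
We have $|z_i^*(0)|\ge R$ and $|\dot z_i^*|\le W^*:=W+|\dot w'|$, and
$\|W^*\|^2\le4E+2\eps$. Apply the induction hypothesis to the $z_i^*$,
with $W^*$, $d/2$, $\eps/4$ in place of $W$, $R$, $\eps$. This gives
$w''$ and $J''$. Put $w=w'+w''$ and $J=J'\cup J''$. Then $|w|\le R$.

Consider a time outside $J$, and note that $w-h_i=w''-z_i$. If
$|z_i|\ge d$, then $|w''-z_i|\ge d/2$. Otherwise \eqref{half} gives
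$$|w''-z_i|\ge c(k-1,4E+2\eps,\eps/4)\,\frac d2\,K^{-(k-1)/2}.$$
This proves (ii). If $\dot w''=0$, then $\dot w=\dot w'$. If not, then
by \eqref{half} $\dot w''=\dot z_i$ for some $i$ with $|z_i|\le d/2$,
so $\dot w=\dot h_i$ and $|h_i|\le R$. This proves (iii). Finally,
$W^2+\dot w^2$ is at most $2((W^*)^2+(\dot w'')^2)$ on $J''$. It is at
most $8(W^2+(\dot w')^2)$ on $J'\setminus J''$, because
$|\dot w''|\le W^*$ there. This proves (i).
\end{proof}

\subsection{The lower bounds}

We may assume that $y_0$ is an interior point of $N$. Indeed, choose
$t_*>0$ so small that no pursuer can move by more than
$\frac13\min_i|x_{i0}-y_0|$ before time $t_*$. On $[0,t_*]$ the evader
moves at constant speed to an interior point close to $y_0$, at as
small a cost as we wish. Then the game is restarted. The strict
inequality in (b) survives, and the constants below depend on the
pursuers' initial positions only through a lower bound on their
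distances from the evader. After a translation, we thus have $y_0=0$
and, for some $r_0>0$,
$$\{z:|z|\le r_0\}\subset N,\qquad |x_{i0}|\ge r_0\quad(1\le i\le m).$$

\begin{proof}[Proof of part (b) of Theorem \ref{main}]
Put $q=2^k$, and let $(I_1,I_2)$ attain the minimum in \eqref{mu}.
Write $j'=3-j$. Let $G_j\subset I_j$ attain the minimum defining
$T_q(\rho_{ij'}^2:i\in I_j)$, and put $s_j=q-|G_j|$. The functions
$$V_j=\Big(\sum_{i\in I_j}u_{ij}^2
+\frac1{s_{j'}}\sum_{i\in I_{j'}\setminus G_{j'}}u_{ij}^2\Big)^{1/2}$$
satisfy $\|V_j\|\le\sqrt{\mu_q}\,\sigma_j<\sigma_j$. Let
$\eta\in(0,1]$ and $\eps>0$ be small constants, independent of $K$.

\emph{Stage 1: avoiding large clusters.} Let $\mathcal S$ consist of
all $s_j$-element subsets of $I_j\setminus G_j$, for $j=1,2$. For
$S\in\mathcal S$, let $\bar x_S$ be the centroid of the $x_i$,
$i\in S$. By the Cauchy--Schwarz inequality, the $j$-th coordinate of
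$\bar x_S$ has speed at most $V_j$, for both values of $j$. Define a
planar path $z_S$ by
$$z_{Sj}=\max\Big\{\bar x_{Sj},\
\eta\Big(\max_{i\in S}|x_i|-\frac{r_0}2\Big)\Big\},\qquad j=1,2,$$
and put $R_0=\eta r_0/8$. Then $|z_S(0)|\ge R_0$, $|\dot z_S|\le U$
and $|\dot z_{Sj}|\le V_j+\eta U$. Moreover, $z_S=\bar x_S$ whenever
$|x_i|\le2R_0$ for all $i\in S$. Lemma \ref{detour} gives an adapted
path $g$ and a constant $r\in(0,R_0]$ such that $g(0)=0$ and
$$|g|\le R_0,\quad |g-z_S|\ge r,\quad |\dot g|\le2U,\quad
|\dot g_j|\le V_j+2\eta U.$$
If $\mathcal S$ is empty, we take $g=0$ and $r=R_0$.

Call $x_i$ \emph{near} when $|x_i-g|<r$. If all members of some
$S\in\mathcal S$ were near, we would have $z_S=\bar x_S$ and
$|z_S-g|<r$, which is false. So at each time at most
$|G_j|+s_j-1=q-1$ pursuers from $I_j$ are near.

\emph{Stage 2: separating from $I_j$ in coordinate $j$.} Put
$R=\eta r/8$ and $W=3U$. For $i\in I_j$ let
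$$F_i=\max\big\{x_{ij}-g_j,\ \eta(|x_i-g|-r/2)\big\}.$$
Then $|\dot F_i|\le W$, and $F_i=x_{ij}-g_j$ whenever
$|x_i-g|\le2R$. If $x_i$ is not near, then $F_i\ge4R$. In particular
$F_i(0)\ge4R$. To the paths $F_i$, $i\in I_j$, add $q-1$ copies of the
constant $4R$, and let $h_1,\dots,h_{q-1}$ be the $q-1$ lowest order
statistics of this family. By Stage 1, every value $F_i<4R$ occurs
among them. Apply Lemma \ref{line} with $E=9\sum_{i,j}\rho_{ij}^2$. It
gives a real path $w_j$, a set $J_j$ and a number
$\ell=cRK^{-k/2}\le R$ such that
\begin{equation}\label{sep}
|w_j-F_i|\ge\ell\quad\text{outside }J_j,\text{ for all }i\in I_j.
\end{equation}
For values $F_i\ge4R$, this holds simply because $|w_j|\le R$.

Put $w=(w_1,w_2)$, $f=g+w$ and $J=J_1\cup J_2$. Outside $J$ we have
$|f-x_i|\ge\ell$ for all $i$. Indeed, if $|f-x_i|<\ell$ with
$i\in I_j$, then $|x_i-g|\le2R$. Hence
$|w_j-F_i|=|f_j-x_{ij}|<\ell$, contrary to \eqref{sep}.

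By Lemma \ref{line}(iii), at almost every time outside $J$ either
$|\dot w_j|\le3\eta U$, or $\dot w_j=u_{ij}-\dot g_j$ for some
$i\in I_j$. In both cases
$$|\dot f_j|\le V_j+5\eta U.$$
By (i) and (iii), $\int_JW^2dt\le2\eps$ and
$\int_J\dot w_j^2\,dt\le3\eps$. Therefore
$$\int_J(U+|\dot f|)^2dt\le\int_J(W+|\dot w|)^2dt\le16\eps.$$

\emph{Stage 3: passing the pursuers.} Apply Lemma \ref{repair} to $f$
and $\ell$. The resulting adapted path $y$ starts at $0$, equals $f$
outside $J$, and satisfies $|y|\le R_0+R+\ell/4\le r_0$. So it stays
in $N$, and
$$\|\dot y_j\|\le\sqrt{\mu_q}\,\sigma_j+5\eta\|U\|+16\sqrt\eps
\le\sigma_j$$
if $\eta$ and $\eps$ are small enough. Its distance from every pursuer
is always at least a positive constant times $K^{-k/2}$.
\end{proof}

\begin{proof}[Proof of part (d) of Theorem \ref{main}]
Fix $\eta\in(0,1]$ and an integer $M>m$, and put
$d_n=r_0(\eta/(8M))^n$. We construct an adapted path $f$ with $f(0)=0$
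such that $D=\min_i|f-x_i|$ satisfies $D(t_n)\ge d_n$ at all
observation times.

In the step $B$ starting at $t_n$, consider the $M$ disjoint open
squares of side $2d_{n+1}$ centred at $f(t_n)+(2ld_{n+1},0)$,
$l=1,\dots,M$. If the step is finite, discard those that contain a
pursuer at time $t_{n+1}$. At any time at most $m$ squares contain a
pursuer. So one of the remaining squares contains a pursuer only on a
set of times $J_n\subset B$ with
$$\int_{J_n}U^2dt\le\frac m{M-m}\int_BU^2dt.$$
Let $f$ move straight to the centre of this square with speed
$\eta U$, and rest if it arrives. The centre is within $\eta d_n/4$ of
$f(t_n)$. Until arrival, each pursuer therefore moves by at most
$d_n/4$, and $D\ge d_n/2$. Hence $D\ge d_{n+1}$ on $B\setminus J_n$,
and in particular at $t_{n+1}$ if the step is finite.

Apply Lemma \ref{repair} with $\ell=d_{K+1}$. The resulting path $y$
equals $f$ outside $\bigcup_nJ_n$. It satisfies
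$|y|\le\sum_nd_n/4+\ell/4\le r_0$ and
$$\|\dot y_j\|\le\Big(\eta+8\sqrt{\frac m{M-m}}\,\Big)\|U\|.$$
For $\eta$ small and $M$ large, independently of $K$, it is
admissible. Thus $\delta_K\ge cd_{K+1}\ge e^{-CK}$.
\end{proof}

\section{Discussion and conclusion}

Condition \eqref{old} concerns only the first term of the sequence
$\mu_1\ge\mu_2\ge\mu_4\ge\cdots$. By Theorem \ref{main}, the later
terms determine how much information the pursuers need. When the
pursuers are weaker in the second coordinate, Corollary \ref{cor}
shows that each doubling of the number of pursuers that can follow the
evader simultaneously gains one factor $K^{-1/2}$. For a fixed number
of pursuers, no advantage in the first coordinate, however large, then
gives the exponential rate.

The bounds do not depend on several details of the information
pattern. Our pursuers use only the observed positions, never the
velocity $v$, and they finish within a time that is bounded
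independently of $K$. The lower bounds allow unlimited time. They also
hold, with the same proofs, if each observation reveals the entire
past trajectory of the evader.

\begin{es}
For $m=1$ we have $\mu_1=\max_j\rho_{1j}^2/\sigma_j^2$ and
$\mu_2=\mu_\infty=\min_j\rho_{1j}^2/\sigma_j^2$. Let
$\rho_{11}>\sigma_1$. As $\ell\to0$, the number of observations needed
to come within $\ell$ has order $\ell^{-2}$ if $\rho_{12}<\sigma_2$,
and order $\log(1/\ell)$ if $\rho_{12}>\sigma_2$.
\end{es}

\begin{es}
In the example of \cite{aifsm}, $N$ is bounded by an ellipse, $m=2$,
$\rho_{11}=1$, $\rho_{21}=1.1$ and $\sigma_1=\sqrt2$, so $\mu_1>1$. If
$\rho_{i2}<\sigma_2$ for at least one $i$, the partition with
$I_2=\{i\}$ gives $\mu_2<1$. Then $\delta_K\asymp K^{-1/2}$, however
strong the other pursuer is in the second coordinate. If
$\rho_{i2}>\sigma_2$ for both $i$, then $\mu_\infty>1$ and $\delta_K$
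is exponentially small.
\end{es}

We have not determined the order of $\delta_K$ when $\mu_{2^k}=1$ for
some $k$. Nor do the lower bounds cover randomized strategies, since
our evader must be able to predict the next observation time and the
motion of the pursuers until then.

\begin{thebibliography}{99}

\bibitem{anp} Aleem, S.A., Nowzari, C., Pappas, G.J., Self-triggered
pursuit of a single evader with uncertain information,
arXiv:1512.06184, (2015)

\bibitem{aifsm} Alias, I.A., Ibragimov, G., Ferrara, M., Salimi, M.,
Monsi, M., Differential game of many pursuers with integral
constraints on a convex set in the plane, arXiv:1505.00054, (2015)

\bibitem{che} Chernous'ko, F.L., A problem of evasion from many
pursuers, Journal of Applied Mathematics and Mechanics, 40(1), 11--20,
(1976)

\bibitem{cm} Chernous'ko, F.L., Melikyan, A.A., Game Problems of
Control and Search, Nauka, Moscow, (1978)

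\bibitem{fis} Ferrara, M., Ibragimov, G.I., Salimi, M.,
Pursuit-evasion game of many players with coordinate-wise integral
constraints on a convex set in the plane, Atti della Accademia
Peloritana dei Pericolanti, 95(2), A6, (2017)

\bibitem{isal} Ibragimov, G., Salleh, Y., Simple motion evasion
differential game of many pursuers and one evader with integral
constraints on control functions of players, Journal of Applied
Mathematics, vol. 2012, Article ID 748096, (2012)

\bibitem{is} Ibragimov, G., Satimov, N., A multiplayer pursuit
differential game on a closed convex set with integral constraints,
Abstract and Applied Analysis, vol. 2012, Article ID 460171, (2012)

\bibitem{isa} Isaacs, R., Differential Games, John Wiley \& Sons, New
York, (1965)

\bibitem{mai} Maity, D., Optimal intermittent sensing for
pursuit-evasion games, arXiv:2303.15598, (2023)

\bibitem{mcn} McNaughton, R., Scheduling with deadlines and loss
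functions, Management Science, 6(1), 1--12, (1959)

\bibitem{mel} Melikyan, A.A., On minimal observations in a game of
encounter, Journal of Applied Mathematics and Mechanics, 37(3), (1973)

\bibitem{sok} Sokolov, B.N., A certain differential pursuit game with
information lag in the presence of integral constraints,
Differentsial'nye Uravneniya, 8(10), 1797--1804, (1972)

\end{thebibliography}
\end{document}
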